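# Age Optimal Sampling for Unreliable Channels with Unknown Memory: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends status updates over a lossy link with random forward and feedback delays, and chooses how long to wait before each sample. For an unknown channel that is i.i.d. and bounded, He et al. obtained a cumulative Age of Information (AoI) regret of order $\ln K$ after $K$ deliveries. We remove both independence and boundedness, and determine the cost of memory. The channel has $m$ states and mixing time $\tau$, and its delay laws are nonparametric with bounded fourth moments. If the feedback reports the state, the minimax regret has order $(m+\tau)\ln(1+K/(m+\tau))$. If the state is hidden behind $q$-valued reports, it has order $(m^2q+\tau)\ln K$ once $K$ exceeds a polynomial in the parameters. One algorithm attains both rates without knowing $m$, $q$ or $\tau$. For reported states we also give a polynomial-time version.

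## I. Introduction

A remote controller acts on the last update it has received, so the age of that update matters. The Age of Information [2] measures this quantity. Under random delay, a sensor can lower the AoI by waiting before it samples again [3].

When the channel law is known, Sun et al. [4] found the optimal waiting rule for reliable links, including those with Markov delays. Pan et al. [5] treated i.i.d. losses with two-way delay. Their policy applies one threshold after a success and never waits after a failure.

When the law is unknown, the threshold can be learned [6]. Tang et al. [7] proved matching logarithmic regret bounds for bounded i.i.d. delays, and Neely [8] obtained such rates for strongly concave renewal problems. The closest work is that of He et al. [1]. Their Theorems 2 and 3 give $O(\ln K)$ and $\Omega(\ln K)$ regret for i.i.d. lossy channels without a frequency constraint. Their upper bound assumes bounded delays and a bounded number of attempts per delivery. Other work detects changes in the delay law [9], or proves convergence for a scalar rate parameter in queueing models [10].

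To our knowledge, no regret bound was available for this sampling problem with dependent packets. The difficulty is that the best waiting time then depends on the history, possibly all of it, and can be positive after a failure. Our contributions are as follows.

- We prove logarithmic regret for Markov and hidden Markov channels, measured against the best causal policy that knows the law (Theorem 2). The one-state case gives the regret order of [1] without its boundedness assumptions.
- We show that the dependence on the horizon, the number of states, the report alphabet and the mixing time is optimal (Theorem 3). The mixing time adds to the model dimension instead of multiplying it.
- For reported states, we obtain regret $O((m+\tau)\ln K)$ with $O(\sqrt n)$ operations at packet $n$ (Theorem 4).

Several ideas come from other fields. Monotone control is linked to optimal stopping and to running extrema of an index in [11], [12]. Our weight update combines a second-order product rule [13] with a quadratic factor in the manner of Catoni [14]; see [15] for related heavy-tailed aggregation. The use of code lengths and state entropy in place of filter stability follows [16]. The step sizes in Section V are from [17].

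Section II gives the model and Section III the algorithm. Sections IV and V state the results, and Section VI proves them.

## II. Problem Formulation

### A. System Model

Packet $n\in\mathbb Z$ has outcome $X_n=(D^F_n,D^B_n,I_n,\sigma_n)$. Its entries are the forward delay, the feedback delay, the success indicator and a positive integer channel report, which may be constant. Put $D_n=D_n^F+D_n^B$.

The sensor learns $X_n$ when the feedback arrives, waits $W_n\ge0$, and samples packet $n+1$. As in [1], [4], the outcomes do not depend on the waits.

**Assumption 1.** There is a state process $s_n$ with at most $m$ values such that $(s_n,X_n)$ is stationary, and the law of $(s_{n+1},X_{n+1})$ given the whole past depends only on $s_n$. From every state,
$$D_{n+1}\ge\epsilon>0,\qquad \mathbb E[D_{n+1}^4\mid s_n]\le1,\qquad \Pr(I_{n+1}=1\mid s_n)\ge p>0 .$$
Any two rows of the $\tau$-step transition matrix of $s_n$ are within total variation distance $1/2$, where $\tau\ge1$.

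Any known fourth-moment bound can be made equal to $1$ by changing the time unit. We study two classes satisfying Assumption 1.

- **Reported state, $\mathcal C_{\rm obs}(m,\tau)$.** Here $\sigma_n=s_n\in\{1,\dots,m\}$.
- **Hidden state, $\mathcal C_{\rm hid}(m,q,\tau)$.** Here $\sigma_n\le q$, and we call $Q_n=(I_n,\sigma_n)$ the *mark*. The pair $(s_{n+1},Q_{n+1})$ is drawn from a kernel $T(\cdot,\cdot\mid s_n)$. The delays are then drawn from a law depending only on $Q_{n+1}$, which is arbitrary subject to $D\ge\epsilon$ and $\mathbb ED^4\le1$.

The i.i.d. channel has $m=q=\tau=1$. Gilbert–Elliott losses with independent delays have $m=2$ and $q=1$.

Throughout, $C$ denotes constants depending only on $(\epsilon,p)$, and $c$ denotes positive absolute constants.

### B. Age of Information

Packet $0$ is sampled at time $0$ and succeeds. Thus $\mathbb E$ refers to the stationary law conditioned on $I_0=1$. Let $0=n_1<n_2<\cdots$ be the successful packets, with sampling times $S_1,S_2,\dots$. Epoch $k$ consists of the packets $\mathcal N_k=\{n_k,\dots,n_{k+1}-1\}$. The epochs form a stationary ergodic sequence.

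The age $A(t)$ is $t$ minus the sampling time of the latest delivered packet, with $A(0)=0$. For $n\in\mathcal N_k$ define the accumulated delay and wait
$$a_n=\sum_{j=n_k}^nD_j,\qquad Z_n=\sum_{j=n_k}^nW_j .$$
For any sequence $V_n$, write $V[k]=V_{n_{k+1}-1}$ for its last value in epoch $k$. Put
$$U_k=a[k],\qquad Y_k=U_k+D^F_{n_{k+1}},\qquad B_k=U_kY_k-\tfrac12U_k^2\le\tfrac12Y_k^2,$$
$$F_k(x,\beta)=B_k-\beta U_k+\tfrac12x^2+x(Y_k-\beta).$$

Epoch $k$ has length $L_k=U_k+Z[k]$. The area under $A$ during it is $\frac12L_k^2+L_{k-1}D^F_{n_k}$, where $L_0=0$. Hence
$$\int_0^{S_{K+1}}(A(t)-\beta)\,dt=\sum_{k\le K}F_k(Z[k],\beta)-L_KD^F_{n_{K+1}}\ \ge\ \sum_{k<K}F_k(Z[k],\beta)-\frac{\beta^2}2.\tag{1}$$

### C. Problem Formulation

An *online* policy chooses $W_n$ from $X_0,\dots,X_n$ and an independent random seed. Let $\mathcal H_n$ be generated by the seed and all $X_j$ with $j\le n$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_{n_k}]$.

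An *informed* policy may use $\mathcal H_n$ and the channel law. Taking the infimum over informed policies with integrable sampling times, set
$$\mathrm{AoI}_{\rm opt}=\inf\ \limsup_{K\to\infty}\frac{\mathbb E\int_0^{S_{K+1}}A(t)\,dt}{\mathbb ES_{K+1}} .$$

**Problem 1.** Find an online policy minimizing the worst case, over each class, of
$$\mathrm{Reg}_K=\mathbb E\int_0^{S_{K+1}}\big(A(t)-\mathrm{AoI}_{\rm opt}\big)\,dt .$$

This is the regret of [1, Theorems 2 and 3]. As in those theorems, there is no sampling frequency constraint.

## III. Problem Resolution

### A. A Forecasting Perspective

Let $d_n=D_n^F$ if $I_n=1$, and $d_n=D_n$ otherwise. Let $R_n$ be the sum of $d_{n+1},d_{n+2},\dots$ up to and including the next success. Then $Y_k=a_n+R_n$ for $n\in\mathcal N_k$.

Given $\mathcal H_n$, the variable $R_n$ has mean at most $1/p$. By Minkowski's inequality, its conditional $L^4$ norm is at most $\sum_{j\ge0}(1-p)^{j/4}\le4/p$. Since $\mathbb ED_0^4\le1/p$, we get $\|Y_k\|_4\le5/p$.

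Consider the recursion
$$u_n(x)=\mathbb E\big[I_{n+1}(x+d_{n+1})+(1-I_{n+1})\,u_{n+1}(x+d_{n+1})^+\,\big|\,\mathcal H_n\big].\tag{2}$$
Iterate it from the zero function. From the first step on, the iterates increase and have difference quotients in $[p,1]$. For $x\ge0$ they converge to $x+\mathbb E[R_n\mid\mathcal H_n]$. Their limit $u_n$ is therefore finite, solves (2), and has difference quotients in $[p,1]$.

Denote the zero of $u_n$ by $-g_n$. We call $g_n$ the *index*. It depends only on the posterior law of $s_n$, and
$$0\le g_n\le b:=p^{-2}.$$
For $n\in\mathcal N_k$ define
$$G_n=\min_{n_k\le j\le n}(a_j+g_j),\qquad \psi_k(\beta)=B_k-\beta U_k-\tfrac12\big((\beta-G[k])^+\big)^2.\tag{3}$$

A *forecast* is an adapted sequence $\hat G_n$ that is nonincreasing within each epoch, with $\hat G[k]\in L^2$. Its excess loss is
$$r_k(\hat G)=\mathbb E_k\big[(Y_k-\hat G[k])^2-(Y_k-G[k])^2\big].$$
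Any adapted sequence $\hat g_n\in[0,b]$ *generates* a forecast through the running minimum in (3). That minimum can change only on
$$\mathcal A_k=\{n\in\mathcal N_k:a_n\le a_{n_k}+b\},\qquad |\mathcal A_k|\le1+b/\epsilon .$$

**Lemma 1.** Let $\beta$ be $\mathcal H_{n_k}$-measurable, and put $Z_n^\beta=(\beta-G_n)^+$.

(a) For every informed policy with $Z[k]\in L^2$,
$$\mathbb E_kF_k(Z[k],\beta)\ge\mathbb E_k\psi_k(\beta)+\tfrac12\mathbb E_k(Z[k]-Z^\beta[k])^2,$$
with equality for $Z=Z^\beta$.

(b) Every forecast satisfies $\mathbb E_k(\hat G[k]-G[k])^2\le r_k(\hat G)$ and
$$\mathbb E_kF_k\big((\beta-\hat G[k])^+,\beta\big)\le\mathbb E_k\psi_k(\beta)+\tfrac12r_k(\hat G).$$

(c) If $\hat g$ generates $\hat G$, then $r_k(\hat G)\le\mathbb E_k\sum_{n\in\mathcal A_k}(\hat g_n-g_n)^2$.

The proof is in Appendix A. It does not use stationarity.

The function $\mathbb E\psi_1(\beta)$ is continuous, is positive at $0$, and decreases at rate at least $\epsilon$. Its root satisfies $0<\beta^\star\le\mathbb EB_1/\mathbb EU_1\le C$. Write $Z^\star=Z^{\beta^\star}$ and $\psi_k=\psi_k(\beta^\star)$.

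**Proposition 1.** We have $\mathrm{AoI}_{\rm opt}=\beta^\star$, and every informed policy satisfies
$$\mathrm{Reg}_K\ge\frac12\sum_{k<K}\mathbb E(Z[k]-Z^\star[k])^2-\frac{(\beta^\star)^2}2.\tag{4}$$

*Proof.* Take expectations in (1) at $\beta^\star$. If some $Z[k]$ with $k<K$ is not in $L^2$, the expectation is infinite, because each epoch contributes at least $\frac12L_k^2-\beta^\star L_k$. Otherwise Lemma 1(a) bounds it below by the right side of (4). For $Z^\star$ it is at most $0$. Both claims follow, since $S_{K+1}\ge K\epsilon$. ∎

On an i.i.d. channel, the positive part in (2) is inactive for $x\ge-g_n$. Then $g_n=\mathbb ER_0$, and $Z^\star$ is the threshold rule of [5].

### B. An Online Algorithm

We learn $G$ and $\beta^\star$ separately. For $G$ we mix a countable family of experts. Expert $\theta$ outputs $g_n^\theta\in[0,b]$, which generates a forecast $G^\theta$. The family ranges over all positive integers $m,q,J$.

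**Table experts.** Each map from $\{1,\dots,m\}$ to $\{0,b/J,\dots,b\}$ is an expert, applied to $\sigma_n$. Its prior weight is $\pi_\theta=\frac18(mJ)^{-2}(J+1)^{-m}$.

**Model experts.** Take any kernel $\tilde T$ on $m$ states and $2q$ marks whose entries are positive multiples of $1/J$, and whose success probability is at least $p/2$ from each state. Its prior weight is $\pi_\theta=\frac18(mqJ)^{-2}J^{-2m^2q}$.

In epoch $k$, let $\hat\nu_{k,Q}$ be the empirical law of $d_j$ over packets $1\le j\le n_k$ with mark $Q$. Replace it by the point mass at $0$ if there is no such packet or if its mean exceeds $2$. The model expert uses the surrogate channel with uniform $s_0$, kernel $\tilde T$ and delay laws $\hat\nu_{k,Q}$. It outputs that channel's index given $Q_1,\dots,Q_n$, capped at $b$.

An expert outputs $0$ once a report falls outside its range. The prior weights sum to less than $1$. Set $w_{1,\theta}=\pi_\theta$, $\beta_1=0$ and $\eta=p^5/150$. Epoch $k$ runs as follows.

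- **Step 1: Sampling.** After the feedback of packet $n\in\mathcal N_k$, wait until the accumulated wait of the epoch equals
$$Z_n=(\beta_k-\hat G_n)^+,\qquad\text{where}\quad \hat G_n=\frac{\sum_\theta w_{k,\theta}G^\theta_n}{\sum_\theta w_{k,\theta}} .$$
This is feasible because $\hat G_n$ is nonincreasing within the epoch.

- **Step 2: Update the weights.** When the next success is acknowledged, put $\xi=\hat G[k]-Y_k$ and $\Delta_\theta=\hat G[k]-G^\theta[k]$. Set
$$w_{k+1,\theta}=w_{k,\theta}\Big(1+\eta\xi\Delta_\theta+\eta^2\xi^2\Delta_\theta^2-\frac\eta6\Delta_\theta^2\Big).\tag{5}$$

- **Step 3: Update the AoI estimate.** Let $\beta_{k+1}$ be the root of
$$\sum_{i\le k}\Big(B_i-\beta U_i-\tfrac12\big((\beta-\hat G[i])^+\big)^2\Big)=0.\tag{6}$$

The only inputs are $p$ and the time unit.

## IV. Theoretical Analysis

Put $\Lambda_K(x)=x\ln(1+K/x)$. This function is increasing and subadditive in $x>0$.

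**Theorem 1.** On every channel in either class, the algorithm satisfies, almost surely,
$$\beta_k\to\mathrm{AoI}_{\rm opt},\qquad \frac1{S_{K+1}}\int_0^{S_{K+1}}A(t)\,dt\to\mathrm{AoI}_{\rm opt}.$$

Our main results are the following matching bounds.

**Theorem 2.** For all positive integers $m,q,\tau,K$, the algorithm satisfies
$$\sup_{\mathcal C_{\rm obs}(m,\tau)}\mathrm{Reg}_K\le C\Lambda_K(m+\tau),\qquad \sup_{\mathcal C_{\rm hid}(m,q,\tau)}\mathrm{Reg}_K\le C(m^2q+\tau)\ln(1+K).$$

**Theorem 3.** Let $\epsilon\le1/20$. Consider any online policy, which may know $m,q,\tau$ and $K$. If $m\ge2$, then
$$\sup_{\mathcal C_{\rm obs}(m,\tau)}\mathrm{Reg}_K\ge c\,\Lambda_K(m+\tau)-3 .$$
If $m\ge12$, $q\ge4$ and $K\ge\max\{m^{12}q^2,\tau^2\}$, then
$$\sup_{\mathcal C_{\rm hid}(m,q,\tau)}\mathrm{Reg}_K\ge c\,(m^2q+\tau)\ln K-3 .$$

**Remark 1.** Theorem 2 needs no lower bound on transition or stationary probabilities, and no identifiability or filter stability condition. With a reported state the regret is linear in $m$, although the transition matrix alone has $m(m-1)$ parameters.

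**Remark 2.** Memory cannot be ignored. For $\tau\ge2$, the two-state channel of Section VI-C has a different optimal wait from the i.i.d. channel with the same marginal law. By (4), a policy that converges to the i.i.d. threshold has linear regret on it.

## V. Complexity Reduction

For a reported state, the mixture can be replaced by a single Robbins–Monro recursion on functions.

Let $v_s(x)=u_n(x)-x$ when $s_n=s$. On $[-b,\infty)$ this function is 1-Lipschitz, takes values in $[0,2b]$, and is constant for $x\ge0$. Define
$$(\mathcal T_nf)(x)=I_{n+1}d_{n+1}+(1-I_{n+1})\max\{-x,\ d_{n+1}+f(x+d_{n+1})\}.$$
Then (2) reads $v_{s_n}=\mathbb E[\mathcal T_nv_{s_{n+1}}\mid\mathcal H_n]$.

Let $\Pi_n$ be linear interpolation on the coarsest dyadic grid of $[-b,0]$ with mesh at most $b/\sqrt{n+1}$, extended as a constant to $x>0$. Let $n(s,t)\ge0$ be the packet at the $t$-th visit to $s$. Put $h=\lceil8/p\rceil$, $\alpha_t=(h+1)/(h+t)$ and $V_{s,0}=0$, and update
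$$V_{s,t}=(1-\alpha_t)V_{s,t-1}+\alpha_t\,\Pi_n\mathcal T_nf_{n+1},\qquad n=n(s,t).$$
Here $f_n=0$ at the first two visits to a state, and $f_{n(s,t+2)}$ is $V_{s,t}$ clipped to $[0,2b]$. The lag makes the recursion causal.

Let $-\hat g_n$ be the largest zero of $x+f_n(x)$ in $[-b,0]$. If there is none, let $\hat g_n=b$.

**Theorem 4.** Run Steps 1 and 3 with the forecast generated by $\hat g$. Then
$$\sup_{\mathcal C_{\rm obs}(m,\tau)}\mathrm{Reg}_K\le C(m+\tau)\ln(1+K).$$

This matches Theorem 3 for $K\ge(m+\tau)^2$. The forecast costs $O(\sqrt n)$ arithmetic operations at packet $n$. Equation (6) is piecewise quadratic, and is solved in $O(\ln k)$ operations using a balanced search tree of partial sums.

## VI. Proofs of Main Results

Write $r_k=r_k(\hat G)$ and $E_k=|\hat G[k]-G[k]|$. The next two lemmas are proved in Appendices B and C.

**Lemma 2.** For the mixture forecast, $\sum_{k\le K}\mathbb Er_k$ is at most $C\Lambda_K(m)$ on $\mathcal C_{\rm obs}$, and at most $Cm^2q\ln(1+K)$ on $\mathcal C_{\rm hid}$.

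**Lemma 3.** Let $\kappa=\tau+\ln m$. On both classes, $\mathbb E\big(\sum_{i\le k}\psi_i\big)^2\le Ck\min\{k,\kappa\}$.

The left side of (6) decreases in $\beta$ at rate at least $k\epsilon$. Also, $g\mapsto\frac12((\beta^\star-g)^+)^2$ is $\beta^\star$-Lipschitz on $g\ge0$. Evaluating (6) at $\beta^\star$ gives
$$|\beta_{k+1}-\beta^\star|\le\frac1{k\epsilon}\Big(\Big|\sum_{i\le k}\psi_i\Big|+\beta^\star\sum_{i\le k}E_i\Big).\tag{7}$$
Step 1 gives
$$|Z[k]-Z^\star[k]|\le|\beta_k-\beta^\star|+E_k.\tag{8}$$

### A. Proof for Theorem 1

By Lemmas 1(b) and 2 and summation by parts, $\sum_k\mathbb E[E_k^2]/k<\infty$. Kronecker's lemma yields $K^{-1}\sum_{k\le K}E_k^2\to0$ almost surely. The ergodic theorem and (7) then give $\beta_k\to\beta^\star$.

Consequently $Z[k]$ is bounded on almost every path, and (8) gives $K^{-1}\sum_{k\le K}(Z[k]-Z^\star[k])^2\to0$. On such a path,
$$|F_k(Z[k],\beta^\star)-F_k(Z^\star[k],\beta^\star)|\le|Z[k]-Z^\star[k]|\,(Y_k+O(1)).$$
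The average of the right side vanishes by Cauchy–Schwarz and the ergodic theorem. The average of $F_k(Z^\star[k],\beta^\star)$ tends to its mean, which is $0$.

Finally, $L_KD^F_{n_{K+1}}\le(Y_K+O(1))Y_K=o(K)$, since $Y_K^2$ is stationary and integrable. Divide (1) by $S_{K+1}\ge K\epsilon$. ∎

### B. Proof for Theorem 2

Put $\delta_k=\beta_k-\beta^\star$, which is in $L^2$ by (7). We have
$$F_k(Z[k],\beta^\star)-F_k(Z^\star[k],\beta^\star)=\big[F_k(Z[k],\beta_k)-F_k(Z^\star[k],\beta_k)\big]+\delta_k(Z[k]-Z^\star[k]).$$
By Lemma 1(a) and (b) at $\beta_k$, the bracket has conditional mean at most $r_k/2$. By (8), the last term is at most $\frac32\delta_k^2+\frac12E_k^2$. Using $\mathbb E_kE_k^2\le r_k$ and (1),
$$\mathrm{Reg}_K\le\sum_{k\le K}\mathbb E\big[r_k+\tfrac32\delta_k^2\big].$$

Square (7) and sum over $k$. Hardy's inequality gives
$$\sum_{k\le K}\Big(\frac1k\sum_{i\le k}E_i\Big)^2\le4\sum_{k\le K}E_k^2 .$$
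By Lemma 3, the terms involving $\psi_i$ contribute at most
$$C\sum_{k\le K}\min\{1,\kappa/k\}\le C\sum_{k\le K}\frac{2\kappa}{\kappa+k}\le2C\Lambda_K(\kappa).$$
The term $\delta_1^2\le C$ is absorbed because $\Lambda_K(\kappa)\ge\ln2$. Thus, for any nonnegative forecast used in Steps 1 and 3,
$$\mathrm{Reg}_K\le C\Big(\sum_{k\le K}\mathbb Er_k+\Lambda_K(\tau+\ln m)\Big).\tag{9}$$
Lemma 2 completes the proof. ∎

### C. Proof for Theorem 3

We use the van Trees inequality [18] in the following form. Suppose finite-valued data have positive probabilities that are smooth in a scalar parameter, with Fisher information at most $\mathcal I$ on an interval of length $\zeta$. Under the squared-cosine prior on that interval, every estimator has Bayes mean squared error at least $1/(\mathcal I+40\zeta^{-2})$.

In all the examples, $I_n=1$ and $D_n^B=0$. Each packet is either *short*, with delay $\delta=1/20$, or *long*, with delay $1$. Epochs are then single packets, and
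$$g_n=\mathbb E[D_{n+1}\mid\mathcal H_n],\qquad W_n^\star=(\beta^\star-D_n-g_n)^+,\qquad\beta^\star\le3/2 .$$
By (4),
$$\mathrm{Reg}_K\ge\frac12\sum_{n=0}^{K-2}\mathbb E(W_n-W_n^\star)^2-2.\tag{10}$$

**1) The mixing term.** Take two reported states, short and long, each determining the current delay. At each packet, with probability $1/\tau$ the state is redrawn, and it is then long with probability $\vartheta$. Otherwise it is unchanged. Since $(1-1/\tau)^\tau\le1/2$, this channel belongs to both classes.

The two indices differ by $\rho=g_{\rm long}-g_{\rm short}=(1-\delta)(1-1/\tau)$. For $y\in[1/8,1/4]$, substitution in (3) gives
$$\mathbb E\psi_1(y+g_{\rm short})=\vartheta\big(\tfrac12+\rho-y\big)-\tfrac12(1-\vartheta)y^2 .$$
Parametrize the channel by $y$ through
$$\frac{\vartheta}{1-\vartheta}=\frac{y^2}{1+2\rho-2y}.$$
Then $\beta^\star=y+g_{\rm short}$, and the optimal wait after a short packet is $y-\delta$. Uniformly in $\tau$, we have $\vartheta\in[1/177,1/9]$ and $|d\vartheta/dy|=O(1)$.

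Packet $n$ is short with probability at least $8/9$. Given this event, reversibility shows that the earlier observations are $n$ steps of the same chain started from the short state. Each step has Fisher information at most $1/(\tau\vartheta(1-\vartheta))$ about $\vartheta$.

Apply the van Trees inequality to $W_n+\delta$ as an estimator of $y$ under this conditional law. The prior average of $\mathbb E(W_n-W_n^\star)^2$ is at least $c\tau/(n+\tau)$. Hence
$$\sup\mathrm{Reg}_K\ge c\Lambda_K(\tau)-3.\tag{11}$$

**2) A bound for the dimension terms.** A *pattern* is a string of $H$ outcomes that ends in a short packet.

**Lemma 4.** Let $\mathcal J\subset[1/20,1/10]$ be an interval of length $\zeta$. Consider channels indexed by $\vartheta\in\mathcal J^N$, with $N\ge2$ distinct patterns and a number $\varpi>0$, such that:

1. Given any past, the next packet is long with probability in $[1/20,1/10]$. This probability is $\vartheta_i$ if the past ends with pattern $i$.
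2. Given any past, the next $H$ packets form pattern $i$ with probability at least $\varpi/3$.
3. The Fisher information about $\vartheta_i$ in $X_0,\dots,X_{n-1}$ is at most $22n\varpi$.

Then
$$\sup_\vartheta\mathrm{Reg}_K\ge cN\sum_{n=H}^{K-2}\frac1{n+(\varpi\zeta^2)^{-1}}-2 .$$

*Proof.* Let $\bar\vartheta\ge1/20$ be the stationary probability of a long packet. We always have $G_n\ge0.1475$, and $G_n\le0.195$ after a short packet. Therefore
$$\mathbb E\psi_1(1/5)\ge\frac{\bar\vartheta}2-\frac{\delta+\bar\vartheta}5-\frac{0.0525^2}2>0 .$$
So $\beta^\star>1/5$, and the optimal wait after pattern $i$ is $\beta^\star-2\delta-(1-\delta)\vartheta_i$.

Let $W_{n,i}$ be the wait the policy would choose if pattern $i$ ended at packet $n$. It is a function of $X_0,\dots,X_{n-H}$ and the seed. Let $e_i$ be its difference from the optimal wait. With cyclic indices, condition 2 gives
$$\mathbb E(W_n-W_n^\star)^2\ge\frac\varpi3\sum_i\mathbb Ee_i^2\ge\frac\varpi{12}\sum_i\mathbb E(e_i-e_{i+1})^2 .$$
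The unknown $\beta^\star$ cancels in
$$e_i-e_{i+1}=W_{n,i}-W_{n,i+1}+(1-\delta)(\vartheta_i-\vartheta_{i+1}).$$
With all coordinates except $\vartheta_i$ fixed, this is $1-\delta$ times the error of an estimator of $\vartheta_i$. Under the product squared-cosine prior, its mean square is at least $(1-\delta)^2/(22n\varpi+40\zeta^{-2})$. Insert this in (10). ∎

**3) Reported states.** Let $s_n$ be i.i.d. and uniform on $\{1,\dots,m\}$. Let packet $n+1$ be long with probability $\vartheta_{s_n}$, independently of $s_{n+1}$. Pattern $i$ is one short packet with report $i$.

Lemma 4 applies with $N=m$, $H=1$, $\varpi=1/m$ and $\zeta=1/20$. For condition 3, reveal $s_{-1}$ as well, and note that each visit to $i$ contributes $1/(\vartheta_i(1-\vartheta_i))\le22$.

We obtain $\sup\mathrm{Reg}_K\ge c\Lambda_K(m)-3$. Together with (11) and subadditivity, this proves the first claim.

**4) Hidden states.** Choose $l\ge1$ with $m/12<2^l\le m/6$. Two reports are called *short reset* and *long reset*. The other $q-2$ are *letters*, two of which also serve as bits. Only a long reset has a long delay.

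The states are the binary strings $x$ of length at most $l$, and the pairs $(v,z)$ consisting of such a string and a parity bit. There are fewer than $6\cdot2^l\le m$ states. Every reset leads to the empty string.

From $(\varnothing,z)$ the channel always resets. The reset is long with probability $1/10$ if $z=0$, and with probability $1/20$ if $z=1$.

From every other state, a long reset has probability $1/20$ and a short reset has probability $9/20$. With the remaining probability $1/2$, the channel does the following.

- From a string of length less than $l$, it emits a fair bit and appends it.
- From a string $x$ of length $l$, it emits a uniform letter $j$. It then moves to $(v,0)$, where $v\in\{0,1\}^l$ has probability
$$2^{-l}\Big(1+\sum_{y\in\{0,1\}^l\setminus\{0\}}t_{x,j,y}(-1)^{\langle y,v\rangle}\Big).$$
The parameters satisfy $|t_{x,j,y}|\le2^{-l}$, so this is a probability law.
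- From $(v,z)$ with $v$ nonempty, it emits a fair bit. It deletes the first bit of $v$ and adds the product of these two bits to $z$ modulo $2$.

Each row of the transition matrix puts mass at least $1/2$ on the empty string. The mixing condition therefore holds for every $\tau\ge1$.

After a reset, each word $(x,j,y)$ of $2l+1$ letters appears with probability $\varpi=2^{-4l-1}/(q-2)$. The final parity is $\langle y,v\rangle$. By orthogonality of characters, for $y\ne0$ the next packet is long with probability
$$\vartheta_{x,j,y}=(3+t_{x,j,y})/40 .$$
No other predictive probability depends on the parameters.

Take as patterns a short reset followed by a word with $y\ne0$. Then
$$N=2^l(2^l-1)(q-2)\ge m^2q/576,\qquad H=2l+2,\qquad\zeta=2^{-l}/20,$$
and conditions 1 and 2 hold. For condition 3, also reveal the letters emitted since the last reset before packet $0$, whose law does not depend on $\vartheta$. Each packet follows a given complete word with probability at most $\varpi$, and then contributes information at most $22$.

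Finally,
$$H+(\varpi\zeta^2)^{-1}=2l+2+800\cdot2^{6l}(q-2)\le m^6q\le\sqrt K .$$
The sum in Lemma 4 is thus at least $\frac12\ln K$. Also $\Lambda_K(\tau)\ge\frac\tau2\ln K$ for $K\ge\tau^2$. Combining with (11) proves the second claim. ∎

### D. Proof for Theorem 4

Let $e_n=\sup_{x\ge-b}|f_n(x)-v_{s_n}(x)|\le2b$. Since $u_n$ has slope at least $p$, we have $|\hat g_n-g_n|\le e_n/p$.

The weights $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$ sum to $1$ over $1\le i\le t$. By [17, Lemma 4.1],
$$\sum_{i\le t}(\alpha_t^i)^2\le\frac{2h}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1h .$$

Fix $s$ and write $j_i=n(s,i)+1$. The outcomes $X_{j_i}$ are i.i.d. by the strong Markov property; if $s$ is visited finitely often, extend them by independent draws. Put
$$M_{s,t}=\sup_{x\ge-b}\Big|\sum_i\alpha_t^i\big(\mathcal T_{j_i-1}v_{s_{j_i}}-v_s\big)(x)\Big|+\Big|\sum_i\alpha_t^i(I_{j_i}-\mathbb EI_{j_i})\Big| .$$
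The supremum is at most the absolute value at $0$ plus the integral of the absolute derivative over $[-b,0]$. The value at $0$, the derivative at almost every point, and the last term are weighted sums of independent centered variables with variance at most $C$. Hence $\mathbb EM_{s,t}^2\le C/t$.

Interpolation and clipping are nonexpansive, and $\mathcal T_nv_{s_{n+1}}$ is 1-Lipschitz. Therefore
$$e_{n(s,t+2)}\le\sum_i\alpha_t^i(1-I_{j_i})e_{j_i}+\sum_i\alpha_t^i\frac b{\sqrt{j_i}}+M_{s,t}.$$
By Cauchy–Schwarz, the square of the first sum is at most
$$(1-p+M_{s,t})\sum_i\alpha_t^ie_{j_i}^2\le(1-p/2)\sum_i\alpha_t^ie_{j_i}^2+CM_{s,t}^2 .$$
Using $(x+y)^2\le(1+p/4)x^2+(1+4/p)y^2$, we obtain
$$e_{n(s,t+2)}^2\le(1-p/4)\sum_i\alpha_t^ie_{j_i}^2+C\sum_i\frac{\alpha_t^i}{j_i}+CM_{s,t}^2 .$$

Sum over all packets $n\le N$. Each $e_j^2$ appears on the right with total coefficient at most $(1-p/4)(1+1/h)\le1-p/8$. The first two visits to each state contribute at most $Cm$ in total. Thus
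$$\mathbb E\sum_{n\le N}e_n^2\le Cm\ln(1+N).$$

Take $N=\lceil2K/p\rceil$. The variable $n_{K+1}$ is stochastically dominated by a sum of $K$ independent geometric variables of mean $1/p$. The inequality $(y-a)^+\le y^2/(4a)$, applied to the centered sum, gives $\mathbb E(n_{K+1}-N)^+\le C$. Lemma 1(c) and (9) finish the proof. ∎

## VII. Conclusion

Logarithmic AoI regret persists under channel memory, hidden states and unbounded delays. Its coefficient has order $m+\tau$ when the state is reported and $m^2q+\tau$ when it is hidden. We have not optimized the dependence on $(\epsilon,p)$ or treated a sampling frequency constraint. For hidden states the mixture is not computationally efficient, and we leave an efficient version open.

## Appendix A: Proof for Lemma 1

Fix $\lambda\in\mathbb R$. For $n\in\mathcal N_k$ put $y_n=u_n(a_n-\lambda)$ and $\chi_n=\mathbf 1\{\hat G_n>\lambda\}$. Let $\chi_n^-=\chi_{n-1}$, except that $\chi^-_{n_k}=1$. The variable $y_n$ has the sign of $a_n+g_n-\lambda$, and $|y_n|\le|a_n+g_n-\lambda|$.

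On $\{n\in\mathcal N_k\}\in\mathcal H_n$, equation (2) gives
$$y_n=\mathbb E\big[I_{n+1}(Y_k-\lambda)+(1-I_{n+1})y_{n+1}^+\mid\mathcal H_n\big].$$
Multiply by $\chi_n$ and sum over the epoch. The sums are integrable, because $|y_n|\le|\lambda|+Y_k+b$ and $|\mathcal N_k|$ has a geometric tail. We get
$$\mathbb E_k\big[\chi[k](Y_k-\lambda)\big]=y_{n_k}^+-\varphi(\lambda),$$
where, since $\chi_n\le\chi_n^-$,
$$\varphi(\lambda)=\mathbb E_k\sum_{n\in\mathcal N_k}(\chi_n^-y_n^+-\chi_ny_n)=\mathbb E_k\sum_{n\in\mathcal N_k}\chi_n^-|y_n|\,\mathbf 1\big\{\chi_n\ne\mathbf 1\{a_n+g_n>\lambda\}\big\}\ge0 .$$

For $\hat G=G$ we have $\varphi=0$. Subtract the identities for $G$ and $\hat G$, and integrate over $\lambda<\beta$. For every $\beta\le\infty$,
$$\mathbb E_k\big[(Y_k-\hat G[k]\wedge\beta)^2-(Y_k-G[k]\wedge\beta)^2\big]=2\int_{-\infty}^\beta\varphi(\lambda)\,d\lambda\ \in\ [0,r_k(\hat G)].\tag{12}$$
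Note also that $F_k(x,\beta)$ differs from $\frac12(Y_k-(\beta-x))^2$ by a term that does not depend on $x$.

(a) The sequence $\beta-Z$ is a forecast bounded above by $\beta$, and $\beta-Z^\beta=G\wedge\beta$. By (12), $Z^\beta$ minimizes $\mathbb E_kF_k(Z[k],\beta)$ over the convex cone of accumulated waits. First-order optimality along the segment from $Z^\beta$ to $Z$ gives the quadratic term. Optimality along the ray $tZ^\beta$ gives
$$\mathbb E_k\big[Z^\beta[k](Z^\beta[k]+Y_k-\beta)\big]=0,$$
so the minimum equals $\mathbb E_k\psi_k(\beta)$.

(b) By (12) with $\beta=\infty$, $G$ minimizes the squared loss over the convex set of forecasts. The projection inequality gives the first claim. The second follows from the upper bound in (12) and part (a).

(c) When $\chi_n^-=1$, we have $\chi_n=\mathbf 1\{a_n+\hat g_n>\lambda\}$. So packet $n$ contributes to $\varphi(\lambda)$ only for $\lambda$ between $a_n+g_n$ and $a_n+\hat g_n$. Its contribution to $\int\varphi$ is at most $\frac12(\hat g_n-g_n)^2$. If $n\notin\mathcal A_k$, then $\chi_n^-=1$ forces $\lambda<a_{n_k}+b<a_n$, and the contribution vanishes. ∎

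## Appendix B: Proof for Lemma 2

**Step 1: Aggregation.** Fix $k$ and $\theta$, and write $\Delta=\Delta_\theta$ and $\Delta^{(n)}=\hat G_n-G_n^\theta$. Then $\Delta=\Delta^{(n)}$ at the last $n\in\mathcal A_k$. For every $n\in\mathcal A_k$, both $\hat G[k]$ and $a_n$ lie in $[a_{n_k},a_{n_k}+b]$, so $|\xi|\le b+R_n$. Hence
$$\mathbb E_k[\xi^2\Delta^2]\le25b^2\,\mathbb E_k\sum_{n\in\mathcal A_k}(\Delta^{(n)})^2\le\frac{25b^2}p\,\mathbb E_k\sum_{n\in\mathcal A_k}I_{n+1}(\Delta^{(n)})^2\le\frac{\mathbb E_k\Delta^2}{6\eta}.$$

Put $x=\eta\xi\Delta$ and $y=\eta\Delta^2/6\le1/4$. We have shown that $\mathbb E_kx^2\le\mathbb E_ky$. The multiplier $1+x+x^2-y$ in (5) is at least $1/2$, so the weights stay positive. Since $\sum_\theta w_{k,\theta}\Delta_\theta=0$, the total weight is a supermartingale. Jensen's inequality gives $\mathbb E\ln w_{K+1,\theta}\le0$.

From $(1+x+x^2)(1-x+x^2)\ge1$ we get $\ln(1+x+x^2)\ge x-x^2$. Thus
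$$\mathbb E_k\ln(1+x+x^2-y)\ge\mathbb E_k[x-x^2-2y]\ge\frac\eta2\mathbb E_k[2\xi\Delta-\Delta^2]=\frac\eta2\big(r_k-r_k(G^\theta)\big).$$
Summing over $k$ gives
$$\sum_{k\le K}\mathbb Er_k\le\sum_{k\le K}\mathbb Er_k(G^\theta)+\frac2\eta\ln\frac1{\pi_\theta}.\tag{13}$$
By Lemma 1(c), the zero table with $m=J=1$ bounds the right side by $CK$. We may therefore assume $K\ge m$ for reported states and $K\ge mq$ for hidden states.

**Step 2: Reported states.** Here $g_n$ is a function of $\sigma_n$. Round it to a table with $J=\lceil\sqrt{K/m}\rceil$. By Lemma 1(c), the right side of (13) is at most
$$C\big(K/J^2+m\ln(J+1)\big)\le C\Lambda_K(m).$$

**Step 3: A perturbation bound.** Take a hidden-state channel with any initial law. Let $\nu_Q$ be the law of $d_n$ given mark $Q$, and let $P_j$ be the law of $Q_{j+1}$ given $\mathcal H_j$.

Consider a surrogate hidden-state channel with success probability at least $p/2$ from each state. Assume that its mark predictions $\tilde P_j$ satisfy $P_j\ll\tilde P_j$. Assume also that its delay laws $\tilde\nu_Q$ have mean at most $2$ and are fixed at the start of epoch $k$. Let $\omega(Q)$ be the Wasserstein-1 distance between $\tilde\nu_Q$ and $\nu_Q$. We claim that the forecast $\tilde G$ generated by its capped indices satisfies
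$$r_k(\tilde G)\le C\,\mathbb E_k\sum_{j\in\mathcal N_k}\Big(\|P_j-\tilde P_j\|_1^2+\omega(Q_{j+1})^2\Big).\tag{14}$$

The surrogate's solution $\tilde u_j$ of (2) has slopes in $[p/2,1]$, and $0\le\tilde u_j(x)-x\le b+4/p$ for $x\ge-b$. So $e_j=\sup_{x\ge-b}|\tilde u_j(x)-u_j(x)|\le C$.

Both $u_{j+1}$ and $\tilde u_{j+1}$ depend on $X_{j+1}$ only through its mark. For a given mark and $x\ge-b$, the surrogate's integrand in (2), minus $x$, is 1-Lipschitz in $d$ and lies in $[0,d+C]$. Replace in turn $\tilde P_j$ by $P_j$, $\tilde\nu$ by $\nu$, and $\tilde u_{j+1}$ by $u_{j+1}$. This gives
$$e_j\le C\|P_j-\tilde P_j\|_1+\mathbb E\big[\omega(Q_{j+1})+(1-I_{j+1})e_{j+1}\mid\mathcal H_j\big].$$
Iterate up to the next success. The expected number of terms is at most $1/p$, so Cauchy–Schwarz gives, for $n\in\mathcal N_k$,
$$e_n^2\le C\,\mathbb E\Big[\sum_{j\in\mathcal N_k}\big(\|P_j-\tilde P_j\|_1^2+\omega(Q_{j+1})^2\big)\,\Big|\,\mathcal H_n\Big].$$
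The two indices differ by at most $2e_n/p$. Lemma 1(c) and $|\mathcal A_k|\le C$ prove (14).

**Step 4: Hidden states.** Let $J=2mq(K+1)$. Give each entry of $\tilde T$ the mass $(\lfloor2mqK\,T\rfloor+1)/J$, and add any remainder in a row to one of its entries. Then $\tilde T\ge\frac K{K+1}T$ entrywise. So $\tilde T$ is a model expert, and $\ln(1/\pi_\theta)\le Cm^2q\ln(1+K)$.

The likelihood ratio of $Q_1,\dots,Q_N$ under the true law given $\mathcal H_0$, relative to the surrogate, is at most $m(1+1/K)^N$. Apply the chain rule for relative entropy at the stopping time $n_{K+1}\wedge t$, and let $t\to\infty$. Since $\mathbb En_{K+1}\le K/p$, Pinsker's inequality gives
$$\mathbb E\sum_{j<n_{K+1}}\|P_j-\tilde P_j\|_1^2\le2\ln m+2/p .$$

Given all marks, the delays are independent. The Wasserstein-1 distance is the $L^1$ distance between distribution functions, and $\nu_Q((x,\infty))\le x^{-4}$. For an empirical law of $t\ge1$ points, this distance therefore has $L^2$ norm at most
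$$t^{-1/2}\int_0^\infty\min\{1,x^{-2}\}\,dx=2t^{-1/2}.$$
Replacing an empirical law of mean above $2$ by the point mass at $0$ only reduces the distance, because $\nu_Q$ has mean at most $1$.

Let $t_{k,Q}$ count the packets with mark $Q$ among $1,\dots,n_k$. The $\omega$ terms of (14), summed over $k\le K$, have expectation at most
$$C\sum_Q\mathbb E\sum_{k\le K}\frac{t_{k+1,Q}-t_{k,Q}}{1+t_{k,Q}}\le C\Big(1+\frac1p\Big)\sum_Q\mathbb E\sum_{k\le K}\frac{\mathbf 1\{t_{k+1,Q}>t_{k,Q}\}}{1+t_{k,Q}}\le Cq(1+\ln K).$$
The first inequality holds because, after the first occurrence of $Q$ in $(n_k,n_{k+1}]$, at most $1/p$ packets of that interval remain in expectation. Substituting these bounds in (13) completes the proof. ∎

## Appendix C: Proof for Lemma 3

Start the channel from $s_0\sim\mu$, and compute the indices from $\mu$ and $X_1,X_2,\dots$. Let $\Psi_n$ be the value of $\psi(\beta^\star)$ for the epoch starting at packet $n$ if $I_n=1$, and let $\Psi_n=0$ otherwise. Define
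$$\Phi_t(\mu)=\mathbb E_\mu\sum_{n=1}^t\Psi_n,$$
and write $\Phi_t(s)$ when $\mu$ is the point mass at $s$. The moment bounds give $|\Phi_t|\le Ct$. If $\mu_n$ is the posterior law of $s_n$, then $\Psi_{n+1}+\dots+\Psi_{n+t}$ has conditional mean $\Phi_t(\mu_n)$ at time $n$.

**Step 1: The value of knowing the state.** For hidden states we claim
$$0\le\Phi_t(\mu)-\sum_s\mu(s)\Phi_t(s)\le C\ln m.\tag{15}$$
Let $G^\mu$ be the sequence $G$ computed with prior $\mu$. By Lemma 1(a), $\Phi_t(\mu)$ is the expected sum of $F_k((\beta^\star-G^\mu[k])^+,\beta^\star)$ over epochs starting in $\{1,\dots,t\}$.

Condition on $s_0=s$, where $\mu(s)>0$. Then $G^\mu$ is a forecast for the channel started at $s$. By Lemma 1(a) and (b), the conditional expected sum exceeds $\Phi_t(s)$ by an amount between $0$ and half the expected sum of $r_k(G^\mu)$.

Apply (14) with $\omega=0$. The likelihood ratio of any mark sequence is at most $1/\mu(s)$. By the chain rule and Pinsker's inequality, the excess is at most $C\ln(1/\mu(s))$. Averaging over $s$ proves (15). For reported states every posterior is a point mass, so (15) is trivial wherever it is used below.

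**Step 2: Mixing.** By (15),
$$\Phi_{t+\tau}(s)=\Phi_\tau(s)+\mathbb E_s\Phi_t(\mu_\tau)$$
differs from $\mathbb E_s\Phi_t(s_\tau)$ by at most $C\kappa$. The oscillation $o_t=\max_s\Phi_t(s)-\min_s\Phi_t(s)$ therefore satisfies $o_{t+\tau}\le o_t/2+C\kappa$. Since $o_t\le C\tau$ for $t<\tau$, we get $o_t\le C\kappa$ for all $t$.

Under the unconditioned stationary law, $\Phi_t(\mu_0)$ has mean $t\Pr(I_0=1)\,\mathbb E\psi_1=0$. Together with (15) and the oscillation bound, this gives $|\Phi_t(\mu_n)|\le C\kappa$ almost surely, for all $t$ and $n$.

**Step 3: The variance.** For the stopping time $N=n_j\wedge t$,
$$\mathbb E\Big[\sum_{n=1}^N\Psi_n\,\Big|\,\mathcal H_0\Big]=\Phi_t(\mu_0)-\mathbb E[\Phi_{t-N}(\mu_N)\mid\mathcal H_0].$$
Letting $t\to\infty$ shows that $|\mathbb E[\psi_2+\dots+\psi_j\mid\mathcal H_0]|\le C\kappa$. Also $\|\psi_1\|_2\le C$, because $\|Y_1\|_4\le5/p$.

The variable $\psi_i$ is $\mathcal H_{n_{i+1}}$-measurable. Stationarity and Cauchy–Schwarz now give
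$$\mathbb E\Big(\sum_{i\le k}\psi_i\Big)^2\le k\|\psi_1\|_2^2+2\sum_{i<k}\|\psi_i\|_2\,\Big\|\mathbb E_{i+1}\sum_{j=i+1}^k\psi_j\Big\|_2\le Ck\kappa .$$
The bound $Ck^2$ follows from the triangle inequality. ∎
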